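# Characterizing Scoring Rules on Truncated Ballots with a Single Hyperplane

Claude

*Autonomous unpublished manuscript*

**Abstract.** Positional scoring rules on top-$k$ ballots are characterized by anonymity, neutrality, reinforcement and continuity, provided that ties are allowed and scores are arbitrary real numbers. Ayadi, Ben Amor and Lang derive this from Young's theorem for complete rankings. We give a short direct proof, which yields Young's theorem as the case $k=m-1$, where $m$ is the number of candidates. It uses a cancellation argument and a single separating hyperplane in dimension $k$. We also give a short proof of their bounds on the price of truncation, under explicit conditions on the scores. For the average-score approximation of Borda, the price is exactly $(m-1)/k$.

## 1 Introduction

A scoring rule awards points according to positions, so it still makes sense when each voter lists only $k$ candidates. Ayadi, Ben Amor and Lang [1, Theorem 1] characterize such rules by four axioms. Their proof is a reduction to Young's theorem [11], which contains all the difficulty. Simplifying it therefore means simplifying the proof of Young's theorem. Earlier work falls into two groups.

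**(i) Complete rankings.** The characterization is due to Smith [9], for rules that output a ranking, and to Young [11], for rules that output a set of winners. Young's method extends the rule to rational vectors indexed by the $m!$ rankings, associates a convex cone with each outcome, and separates these cones in pairs. One must then show that all the hyperplanes come from one scoring vector. Lederer [5] gives a recent account and application of this method.

**(ii) Other ballots.** Myerson [6] allows abstract ballots, and Pivato [7] also removes continuity by taking scores in an ordered group. Their proofs likewise obtain a comparison for each pair of candidates and then make these comparisons compatible. Endriss and Fioravanti [3] treat partial orders by appealing to earlier characterizations.

Our proof has no compatibility step. For every winner and loser of every profile, we take the difference between their vectors of rank counts. These differences form a single subset of $\mathbb Z^k$, which is closed under addition and avoids $0$. The normal of a hyperplane having this set on one side is the scoring vector. The rule is only evaluated on actual profiles, and there is no induction on the number of candidates. The only outside tools are Carathéodory's theorem and the separating hyperplane theorem.

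The ingredients are classical. Summing renamed copies of a profile, and cancelling against a tied profile, are techniques from the axiomatizations of Borda by Young [10] and by Hansson and Sahlquist [4]. Rank counts are already central in [9, 11], and we claim no novelty for the fact that they determine the outcome. Our contribution is the short route from there to the scoring vector. (Our descriptions of the proofs in [4, 6, 7, 9, 10, 11] rest on recollection and later accounts, not on a line-by-line comparison.)

Section 2 fixes the model. Section 3 proves the characterization. Section 4, which is independent of it, treats the bounds of [1, Proposition 1].

## 2 Preliminaries

Let $A$ be a set of $m\ge2$ candidates, and let $1\le k\le m-1$. A *ballot* is an ordered list of $k$ distinct candidates. For $k=m-1$, ballots are equivalent to complete rankings. A *profile* assigns a ballot to each voter in a finite nonempty electorate, drawn from an infinite set of voters. A *top-$k$ rule* $f$ maps each profile to a nonempty set of winners.

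We write $P+Q$ for the union of profiles on disjoint electorates, $nP$ for $n$ copies of $P$, and $\sigma P$ for $P$ with the candidates renamed by a permutation $\sigma$. The axioms are:

- *Anonymity*: $f(P)$ depends only on how many voters cast each ballot.
- *Neutrality*: $f(\sigma P)=\sigma f(P)$.
- *Reinforcement*: $f(P+Q)=f(P)\cap f(Q)$ whenever this intersection is nonempty.
- *Continuity*: if $f(P)=\{a\}$, then for every $Q$ there is $n\ge1$ with $a\in f(nP+Q)$.

This form of continuity is implied by the usual ones. By anonymity, we treat profiles as multisets of ballots.

The *rank vector* $v_P(a)\in\mathbb Z^k$ has as its $j$th entry the number of ballots of $P$ that list $a$ in position $j$. It is additive in $P$.

**Definition 1.** The *top-$k$ scoring rule* with real vector $(s_1,\dots,s_k,s^*)$ gives $s_j$ points for position $j$ and $s^*$ points for being unlisted, and elects all candidates with maximum total. The vector is *ordered* if $s_1\ge\dots\ge s_k\ge s^*\ge0$ and $s_1>s^*$.

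The axioms are stated informally in [1], for single winners and ordered vectors. Both points must be read as in Young's theorem, on which that proof rests. First, ties must be allowed: on the profile $U$ containing each ballot once, anonymity and neutrality force $f(U)=A$. Second, the four axioms do not order the scores: the rule with vector $(-1,\dots,-1,0)$ satisfies them and rejects a lone voter's first choice. Corollary 1 identifies the ordered rules.

## 3 Characterizing Scoring Rules on Truncated Ballots

**Theorem 1.** *A top-$k$ rule (ties allowed) satisfies anonymity, neutrality, reinforcement and continuity if and only if it is a top-$k$ scoring rule with real scores.*

Scoring rules are clearly anonymous and neutral. Additivity of scores gives reinforcement, and also $f(nP+Q)\subseteq f(P)$ for all large $n$, hence continuity.

For the converse, let $f$ satisfy the four axioms. Call $P$ *tied* if $f(P)=A$. By reinforcement, adding a tied profile never changes the winners. Also, if $G$ is a group of permutations fixing some winner of $P$, then neutrality and reinforcement give

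$$f\Big(\sum_{\sigma\in G}\sigma P\Big)=\bigcap_{\sigma\in G}\sigma f(P)\subseteq f(P).\tag{1}$$

### 3.1 Candidates with Equal Rank Vectors

**Lemma 1.** *If all candidates have the same rank vector in $P$, then $P$ is tied.*

*Proof.* Take $c\in f(P)$, and let $P'$ be the sum of $\sigma P$ over all $\sigma$ fixing $c$. Candidate $c$ occupies each of the $k$ positions on a share $1/m$ of the ballots of $P$, hence of $P'$, just as in $U$. Two ballots that give $c$ the same position, or both omit $c$, differ by a permutation fixing $c$, so they occur equally often in $P'$. Thus $P'$ is a multiple of $U$, and (1) gives $A=f(P')\subseteq f(P)$. ∎

**Lemma 2.** *If $v_P(a)=v_P(b)$ and $a\in f(P)$, then $b\in f(P)$.*

*Proof.* Let $\tau$ exchange $a$ and $b$, and let $Q=\sum_{\sigma\ne\mathrm{id}}\sigma P$. The profile $P+Q$ is invariant under all permutations, so all its rank vectors are equal. Each candidate has the same rank vector in $\tau P$ as in $P$, so the same holds for $\tau P+Q$. By Lemma 1 both profiles are tied, and therefore

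$$f(P)=f(P+\tau P+Q)=f(\tau P)=\tau f(P).\qquad∎$$

### 3.2 Finding the Scoring Vector

The next lemma is a standard fact of convexity.

**Lemma 3.** *If $D\subseteq\mathbb Z^k\setminus\{0\}$ is nonempty and closed under addition, there is a nonzero $s\in\mathbb R^k$ with $s\cdot d\ge0$ for all $d\in D$.*

*Proof.* Suppose $0$ lies in the convex hull of $D$. By Carathéodory's theorem, it is a convex combination of affinely independent points of $D$. The coefficients are the unique solution of a rational linear system, so they are rational. Clearing denominators writes $0$ as a nonempty sum of elements of $D$, which is impossible. Finally, by the separating hyperplane theorem [8], a nonempty convex subset of $\mathbb R^k$ that avoids $0$ lies in a half-space $\{z:s\cdot z\ge0\}$ with $s\ne0$. ∎

*Proof of Theorem 1.* If every profile is tied, take all scores equal. Otherwise the set

$$D=\{\,v_P(a)-v_P(b)\;:\;P\text{ a profile},\ a\in f(P),\ b\notin f(P)\,\}$$

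is nonempty, and $0\notin D$ by Lemma 2.

The set $D$ is closed under addition. Indeed, by neutrality any two of its elements arise from profiles $P,Q$ with the same winner $a$ and the same loser $b$. By reinforcement, $a$ wins and $b$ loses in $P+Q$.

Take $s$ from Lemma 3, and let $S_P(a)=s\cdot v_P(a)$ be the score for the vector $(s_1,\dots,s_k,0)$. By construction, a winner never scores less than a loser.

*Every winner has maximum score.* Let $a\in f(P)$ and $b\ne a$. Since $D\neq\emptyset$, neutrality provides a profile $Q$ in which $a$ wins and $b$ loses. By reinforcement the same is true in $nP+Q$, so

$$n\big(S_P(a)-S_P(b)\big)+S_Q(a)-S_Q(b)\ge0\quad\text{for all }n\ge1.$$

Hence $S_P(a)\ge S_P(b)$.

*Every candidate with maximum score wins.* Let $M\supseteq f(P)$ be the set of candidates with maximum score in $P$. Suppose that $b\in M\setminus f(P)$, and take $a\in f(P)$. Let $P'$ be the sum of $\sigma P$ over all $\sigma$ that permute $M\setminus\{a\}$ and fix the other candidates. Each member of $M\setminus\{a\}$ is an image of the loser $b$, so (1) gives $f(P')=\{a\}$. These permutations preserve $M$, so $S_{P'}(a)=S_{P'}(b)$.

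Some $s_j$ is nonzero. By listing one of $a,b$ in position $j$ and omitting the other, we get a one-ballot profile $Q$ with $S_Q(b)>S_Q(a)$. Then $b$ outscores $a$ in every $nP'+Q$, so by the previous step $a$ wins in none of them. This contradicts continuity. ∎

### 3.3 Ordered Scores

Call $f$ *monotone* if a winner remains a winner when one voter exchanges it with a candidate in a better position. Being unlisted counts as the worst position.

**Corollary 1.** *A top-$k$ rule is a scoring rule with an ordered vector if and only if it satisfies the four axioms, is monotone, and has a profile that is not tied.*

*Proof.* An ordered vector clearly gives a monotone rule for which one-ballot profiles are not tied. Conversely, take the vector from Theorem 1, and regard being unlisted as position $k+1$, with score $s_{k+1}=s^*$. All candidates win in $U$. On one ballot of $U$, exchange the candidate $b$ in position $j\le k$ with a candidate $a$ in position $j+1$. The score of $a$ minus that of $b$ becomes $2(s_j-s_{j+1})$, which is nonnegative by monotonicity. The vector is not constant, since some profile is not tied. Subtracting $s^*$ from every entry makes it ordered. ∎

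## 4 Bounding the Price of Truncation

Now fix scores $s_1\ge\dots\ge s_m\ge0$ for complete rankings, and let $S(a)$ be the average score of $a$ per voter. Consider the top-$k$ rule with vector $(s_1,\dots,s_k,s^*)$ and any tie-breaking, where

$$0\le s^*\le s_{k+1}\quad\text{and}\quad s^*<s_1.\tag{2}$$

The inequality $s^*\le s_{k+1}$ holds for both choices proposed in [1], the zero score and the average of $s_{k+1},\dots,s_m$. The *price of truncation* $R$ is the supremum of $S(y)/S(x)$ over complete profiles, where $y$ is a true winner and $x$ is the winner on the truncated ballots.

Put $\lambda_j=(s_j-s^*)/(s_1-s^*)$ for $j\le k$, and $\lambda_j=0$ for $j>k$. Define

$$\rho=\frac{\lambda_1+\dots+\lambda_k}{m},\qquad L=1+\frac{s_{k+1}}{s_1}\Big(\frac1\rho-1\Big).$$

Let $u(a)$ be the average of $\lambda_j$ over the positions $j$ that the voters give to $a$. The top-$k$ rule maximizes $u$, and the mean of $u$ over the candidates is $\rho$.

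**Lemma 4.** *Under (2), $R\le L$.*

*Proof.* For every position $j$,

$$\lambda_js_1\le s_j\le\lambda_js_1+(1-\lambda_j)s_{k+1}.\tag{3}$$

For $j\le k$ this follows from $s_j=\lambda_js_1+(1-\lambda_j)s^*$, and for $j>k$ it says $0\le s_j\le s_{k+1}$. Average (3) over the voters, and use $u(y)\le u(x)$ and $u(x)\ge\rho$:

$$\frac{S(y)}{S(x)}\le\frac{u(x)s_1+(1-u(x))s_{k+1}}{u(x)s_1}\le L.\qquad∎$$

**Lemma 5.** *Assume (2) and $s_m=0$. If $\rho\le\frac12$ or $s^*=0$, then $R\ge L$.*

*Proof.* If $k=m-1$ then $L=1$, so let $k\le m-2$. We first allow real shares of voters. Put a candidate $y$ first on a share $\rho$ of the ballots, and in position $k+1$ on the rest. Place another candidate $x$ as follows.

- If $\rho\le\frac12$, put $x$ first on a share $\rho$ and last on the rest. This is the construction of [1].
- If $\rho>\frac12$ and $s^*=0$, then $k\ge2$ and $\lambda_2>0$. Put $x$ first whenever $y$ is not first, second on a share $(2\rho-1)/\lambda_2$, and last on the rest. This share is at most $\rho$, because
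$$m\rho(2-\lambda_2)\le(1+(k-1)\lambda_2)(2-\lambda_2)\le k+1\le m.$$

Fill the remaining positions uniformly with the other candidates. Then $u(x)=u(y)=\rho$, so by symmetry $u\equiv\rho$. Moreover $S(x)=\rho s_1$ and $S(y)=\rho s_1+(1-\rho)s_{k+1}$, whose ratio is $L$.

Mix in an arbitrarily small share of ballots with $x$ first and the others in uniform order. Now $x$ is the unique top-$k$ winner, and remains so when the shares are replaced by nearby rationals. This gives profiles with $S(y)/S(x)$ arbitrarily close to $L$. ∎

Lemmas 4 and 5 combine as follows.

**Proposition 1.** *Under (2), $R\le L$. Equality holds if, in addition, $s_m=0$ and either $\rho\le\frac12$ or $s^*=0$.*

Write $s'_j=s_j-s^*$ and $T=s'_1+\dots+s'_k$. The lower and upper bounds of [1, Proposition 1] are, respectively,

$$L=1+\frac{s_{k+1}}{s_1}\Big(\frac{ms'_1}{T}-1\Big)\quad\text{and}\quad 1+\frac{s_{k+1}}{s'_1}\Big(\frac{ms_1}{T}-1\Big).$$

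The second is at least $L$, since $s'_1\le s_1$. We thus recover both bounds under the stated conditions, and the lower one is exact. For $s^*=0$ this value already appears in [1] and in the work of Bentert and Skowron [2]. For Borda with the average score $s^*=(m-k-1)/2$, where [1] leaves a gap, we have $\rho=k/(m+k-1)\le\frac12$, and so

$$R=\frac{m-1}{k}.$$

The conditions $s^*\le s_{k+1}$, $s_m=0$, and "$\rho\le\frac12$ or $s^*=0$" are not stated in [1]. None of them can simply be dropped:

- Take $s=(2,1,0,0)$, $k=2$ and $s^*=1>s_3$. Both bounds equal $1$, but the profile $xyzw,\ xyzw,\ yzwx,\ zywx$ has ratio $5/4$.
- Take $s=(3,2,2,2)$, $k=2$ and $s^*=2$. Truncation loses nothing, so $R=1$, whereas $L=3$.
- Take $s=(12,11,11,2,0)$, $k=3$ and $s^*=1$, so that $\rho=31/55$. If $R=L$, compactness gives real shares with equality throughout the proof of Lemma 4. Then $u(x)=u(y)=\rho$, and equality in (3) confines $x$ to positions $1,5$ and $y$ to positions $1,4$. Two distinct candidates would each be first on more than half of the ballots. Hence $R<L$.

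## 5 Conclusion

The characterization of scoring rules, on truncated or complete ballots, follows from one observation: the differences between the rank vectors of winners and losers are closed under addition and never vanish. One hyperplane then supplies the scores, and continuity is needed only to show that every top scorer wins. For the price of truncation, the upper bound follows from the position-by-position inequality (3). We have not determined the exact price outside the cases of Proposition 1.
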